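# MDP Transition Balancing, the Unavoidable Chain and Universal Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward balancing normalizes the reward coordinate of the action vectors of a Markov Decision Process (MDP). We ask what is removed when the transition coordinates are normalized in the same way, and show that it is a Markov chain. This chain can be found inside every trajectory: an observer who sees the states and actions, but does not know the policy, can mark times online so that the marked states follow it exactly. We deduce that if every stationary policy of a finite MDP can be stopped with a prescribed distribution, then a single stopping rule does so for all policies, including history-dependent ones. This extends Rost's embedding theorem and the Lovász–Winkler formula for the optimal stopping time from Markov chains to MDPs.

## 1 INTRODUCTION

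A *Markov Decision Process (MDP)* combines two sources of motion, the choices of an agent and chance. Transformations that change an MDP without changing the merit of any choice have been used since the 1970s (Porteus, 1975; Ng et al., 1999). Mustafin et al. (2024) gave them a geometric form. They represent an action by a vector with one reward coordinate and $n$ transition coordinates, and shear the space until the best reward at every state is zero. The quantity removed by this normalization is the optimal value function.

The same shear can be applied to the other $n$ coordinates. In this paper we ask what it removes from them. The answer is a Markov chain, which we call the *unavoidable chain*, and which no agent can influence.

For example, let a token move right by one or two sites per step. Before each step, an adversary sets the probability of the short move to $1/3$ or $2/3$. An observer who sees these choices can mark some of the visited sites, as they are visited, so that the gaps between marks are exactly i.i.d. with a fixed law. The marks have density $3/7$. This is optimal, since the adversary can push the probability of visiting a given distant site down to $3/7$. We show that every discounted or transient MDP has such an optimal marking.

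### 1.1 Related work

The transformation of Mustafin et al. (2024) is potential-based shaping (Ng et al., 1999). Transformations of the dynamics were used to reduce the discount factor by Porteus (1975), Akian and Gaubert (2013) and Mustafin et al. (2025). Batra (2026) studies which dynamics can be distinguished by their optimal actions. Up to scaling, the normal form we use is the canonical form computed by Morris (2012), and we claim no novelty for it. Our results concern the factor that is divided out to reach it.

Stopping a *given* Markov chain with a prescribed law is the Skorokhod embedding problem, surveyed by Obłój (2004). Rost (1971) showed that a transient chain with Green matrix $N$, started from $\mu$, can be stopped with law $\nu$ if and only if $\nu N\le\mu N$. Lovász and Winkler (1995) found the least expected stopping time for irreducible chains. These rules are built from the transition matrix, so in an MDP they depend on the policy. The same is true of splitting under a multi-step minorization (Athreya and Ney, 1978; Nummelin, 1978).

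For general MDPs, the policy-independent devices known to us are one-step splitting and waiting for a chosen state. The latter underlies regenerative gradient estimators (Glynn, 1990; Marbach and Tsitsiklis, 2001). We are not aware of an earlier characterization of what policy-independent rules can achieve.

We borrow three ideas. A minimum of excessive measures is excessive, a classical fact that is also behind the forget time of Lovász and Winkler (1998). Lemma 4.1 is the local rule of Lovász and Winkler (1995). Tracking the conditional law of the final state as a martingale appears in Cox and Källblad (2017).

### 1.2 Main Contributions

- We prove that the entrywise minimum of the Green matrices of all policies is the Green matrix of a Markov chain. An analogue of reward balancing computes this chain (Section 3).
- We give an online algorithm that stores one vector and extracts the chain from the trajectory of any agent. The number of marks is optimal at every state simultaneously. The algorithm yields Rost's theorem for MDPs, and a way to observe advantages without values (Section 4).
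- Without discounting, we show that one rule can again replace all the policy-specific rules. When some state is reachable under every policy, we find the exact optimal time. Not knowing the policy then costs nothing in the worst case (Section 4.1).

## 2 Basic MDP setting

There are $n$ states and $m$ actions. Each action $a$ belongs to a single state $\mathrm{st}(a)$, and every state has at least one action. An action has a reward $r^a$ and a nonnegative transition row $p^a$ with sum at most $1$. The missing mass is the probability that the trajectory terminates.

**Note.** The discount factor is absorbed into $p^a$. A *discounted* MDP is one whose rows all sum to $\gamma<1$, and we then write $H=1/(1-\gamma)$.

We write $\delta_s$ for unit row vectors and $e_j$ for unit column vectors. Inequalities are entrywise. Let $P$ and $E$ be the $m\times n$ matrices with rows $p^a$ and $\delta_{\mathrm{st}(a)}$. For an $m\times n$ matrix $Y$, let
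$$\lfloor Y\rfloor(s,j)=\min_{a:\,\mathrm{st}(a)=s}Y(a,j).$$

A **policy** $\pi$ picks one action per state, and $Y_\pi$ denotes the corresponding $n$ rows of $Y$. A **controller** is any way of choosing actions, possibly random and dependent on the whole past.

Until Section 4.1 the MDP is **transient**, meaning that every $P_\pi$ has spectral radius less than $1$. Discounted MDPs are transient. The Green matrix $N^\pi=(I-P_\pi)^{-1}$ counts expected visits. Values and advantages are
$$V^\pi=N^\pi r_\pi,\qquad \mathrm{adv}(a,\pi)=r^a+p^aV^\pi-V^\pi(\mathrm{st}(a)).$$

In a transient MDP, the Bellman optimality equation for any reward or cost has a unique solution, and this solution is the value of a policy that is optimal at all states (Veinott, 1969). For the reward $1$ this gives a vector $L\ge\mathbf 1$ with
$$p^aL\le L(\mathrm{st}(a))-1\quad\text{for all }a.\tag{1}$$
Hence the trajectory terminates almost surely under every controller.

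A **stopping rule** assigns to each history $(X_0,A_0,\dots,X_t)$ a probability of stopping at time $t$, before $A_t$ is chosen. Its **stopped law** is the row vector $\nu_j=\Pr(\text{the rule stops, at state }j)$, whose mass may be less than $1$. A rule is **universal** for $(\mu,\nu)$ if, with $X_0\sim\mu$, its stopped law is $\nu$ under every controller. Rules may depend on $P$.

## 3 GEOMETRY OF TRANSITION COORDINATES

The action vectors of Mustafin et al. (2024) are the rows of $(r,\ P-E)$. Their normalization replaces the first column by $r+(P-E)V^*$.

Now regard column $j$ of $P$ as a cost. Minimizing it means visiting $j$ as rarely as possible. Define
$$G(s,j)=\min_\pi N^\pi(s,j).$$
For each $j$, one policy $\pi_j$ attains this minimum for all $s$. The matrix $G$ is the unique solution of the Bellman equations
$$G=I+\lfloor PG\rfloor.\tag{2}$$
The optimal value for the cost $Pe_j$ is $(G-I)e_j$. Normalizing all $n$ columns therefore replaces $P$ by
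$$\bar P=P+(P-E)(G-I),\qquad\text{that is,}\qquad E-\bar P=(E-P)G.$$
We write $\bar p^a$ for the rows of $\bar P$.

**Proposition 3.1.** *We have $\bar P\ge0$ and $\lfloor\bar P\rfloor=0$. Multiplying the transition coordinates $P-E$ on the right by an invertible matrix preserves all advantages.*

*Proof.* By (2), $\bar P=PG-E\lfloor PG\rfloor$, which gives the first claim. Multiplication by $K$ changes the solution of $r_\pi+(P_\pi-I)V=0$ to $K^{-1}V^\pi$. The advantage vector $r+(P-E)V^\pi$ is therefore unchanged. ∎

### 3.1 The unavoidable chain

The columns of $G$ come from $n$ different policies, so it is not evident that $G$ is even invertible. In fact it is a Green matrix.

**Theorem 3.2.** *There is a nonnegative matrix $U$, with spectral radius less than $1$ and with $U_s\mathbf 1\le p^a\mathbf 1$ whenever $\mathrm{st}(a)=s$, such that $G=(I-U)^{-1}$. Consequently $E-P=(E-\bar P)(I-U)$. Equivalently, for every action $a$ at a state $s$,*
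$$p^a=U_s+\bar p^a(I-U),\tag{3}$$
*where $U_s$ is row $s$ of $U$.*

*Proof.* Let $\mathcal U$ be the set of matrices $U\ge0$ with $UL\le L-\mathbf 1$ and with $U_s\mathbf 1\le p^a\mathbf 1$ whenever $\mathrm{st}(a)=s$. This set is compact and convex, and it contains $0$. Its members have spectral radius less than $1$, so $G_U=(I-U)^{-1}$ is continuous on it.

For $U\in\mathcal U$ define
$$\Phi(U)=\lfloor PG_U\rfloor\,(I-U).$$
We check that $\Phi(U)\in\mathcal U$. Fix $s$. Let $u$ be row $s$ of $\lfloor PG_U\rfloor$, and let $\lambda=u(I-U)$. For every action $a$ at $s$,
$$uU\le p^aG_UU=p^aG_U-p^a\le p^aG_U.$$
Minimizing over $a$ gives $uU\le u$, so $\lambda\ge0$.

Next, $\lambda G_U=u\le p^aG_U$. Multiply this on the right by the nonnegative vectors $(I-U)\mathbf 1$ and $(I-U)L$. We obtain $\lambda\mathbf 1\le p^a\mathbf 1$ and, by (1), $\lambda L\le p^aL\le L(s)-1$.

By Brouwer's theorem, $\Phi$ has a fixed point $U$. It satisfies
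$$G_U=I+UG_U=I+\lfloor PG_U\rfloor.$$
Uniqueness in (2) gives $G_U=G$. ∎

We call $U$ the **unavoidable chain**. The theorem uses the fact that actions are chosen independently at different states. A minimum of two arbitrary Green matrices need not be a Green matrix (Appendix A.2).

In a discounted MDP, put $w=H(I-U)\mathbf 1$. Theorem 3.2 gives
$$\mathbf 1\le w\le H\mathbf 1,\qquad Gw=H\mathbf 1,\qquad (E-\bar P)w=\mathbf 1.\tag{4}$$

### 3.2 Transition balancing

The matrix $G$ can be computed exactly by $n$ linear programs. It can also be approached by balancing. Where reward balancing removes the best reward at each state, Algorithm 1 removes the transition mass shared by all actions at each state.

> **Algorithm 1: Safe Transition Balancing**
>
> **Initialize** $P_0=P$ and $K_0=I$.
>
> **Update**, for $t=0,1,\dots$:
> - $M_t=\lfloor P_t\rfloor$.
> - $P_{t+1}=(P_t-EM_t)(I-M_t)^{-1}$.
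> - $K_{t+1}=K_t(I-M_t)^{-1}$.

**Theorem 3.3.** *In a discounted MDP, Algorithm 1 is well defined, every $P_t$ is nonnegative, and*
$$\|G-K_t\|_\infty\le nH^2\rho^t,\qquad\text{where }\rho=1-\frac1{\max_sw_s}\le\gamma.$$

*Proof.* See Appendix B.1. ∎

## 4 UNIVERSAL STOPPING ALGORITHMS

So far $U$ is only a matrix. We now find it in the trajectory.

Call a pair $(\mu,x)$ of nonnegative row vectors a **plan** if $\mu\mathbf 1\le1$ and its **target** $\nu=\mu-x(I-U)$ is nonnegative. The entry $x_j$ is the expected number of $U$-steps from $j$ used to carry $\mu$ to $\nu$.

Equation (3) says that $(p^a,\bar p^a)$ is a plan whose target $U_s$ does not depend on $a$. Thus any real action can stand in for one $U$-step, at the price of owing $\bar p^a$ further $U$-steps. Our algorithm keeps track of this debt. The next lemma divides it among the possible next states.

**Lemma 4.1.** *Let $U\ge0$ with $U\mathbf 1\le\mathbf 1$, and let $(\mu,x)$ be a plan with target $\nu$. For the states $s$ with $\mu_s>0$ there are plans $(\delta_s,x^s)$, with targets $\nu^s$, such that*
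$$\sum_s\mu_sx^s\le x,\qquad\sum_s\mu_s\nu^s=\nu.$$

*Proof.* Put $y=x+\nu$. Let $\Theta$ be the diagonal matrix with entries $x_j/y_j$, where $0/0=0$. Then $x=y\Theta$ and $y=\mu+y\Theta U$.

Let $y^s=\delta_s\sum_{k\ge0}(\Theta U)^k$. Iterating the equation for $y$ gives $y':=\sum_s\mu_sy^s\le y$, so $y^s$ is finite when $\mu_s>0$. Set $x^s=y^s\Theta$. Since $y^s=\delta_s+x^sU$, the target of $(\delta_s,x^s)$ is $\nu^s=y^s(I-\Theta)\ge0$. Also $\sum_s\mu_sx^s=y'\Theta\le x$.

Finally, $d=y-y'\ge0$ satisfies $d=d\Theta U$, so $d\mathbf 1\le d\Theta\mathbf 1$. This forces $d(I-\Theta)=0$, which is the second identity. ∎

> **Algorithm 2: Universal Stopping**
>
> **Initialize** with a plan $(\mu,x)$, where $\mu$ is the law of the first state.
>
> 1. Observe the state $s$. Using Lemma 4.1, set $x:=x^s$ and $\nu:=\nu^s$.
> 2. Stop with probability $\nu_s$.
> 3. Otherwise observe the action $a$, set
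> $$\mu:=p^a,\qquad x:=\frac{x}{1-\nu_s}-\delta_s+\bar p^a,$$
> and return to step 1.

**Note.** Besides fixed matrices and the last action, the algorithm stores one vector of length $n$. Each step requires one linear solve.

**Lemma 4.2.** *Suppose (3) holds with $U\ge0$, $U\mathbf 1\le\mathbf 1$ and $\bar P\ge0$. Start Algorithm 2 from a plan $(\mu,x)$ with target $\nu$. Then the algorithm is well defined, and under every controller the following hold.*

1. *If the run ends almost surely, by stopping or by termination, its stopped law is $\nu$.*
2. *If $w\ge0$ and $(E-\bar P)w\ge\mathbf 1$, the expected number of actions during the run is at most $xw$.*

*Proof.* After step 1 we have $\nu=\delta_s-x(I-U)\ge0$ and $\nu\mathbf 1\le1$. Suppose $\nu_s<1$, and put $\hat x=x/(1-\nu_s)$. Then
$$\hat\nu:=\frac{\nu-\nu_s\delta_s}{1-\nu_s}=\delta_s-\hat x(I-U)\ge0.$$
Coordinate $s$ of this identity reads $\hat x_s=1+(\hat xU)_s\ge1$. Hence the new vector $x'=\hat x-\delta_s+\bar p^a$ is nonnegative. By (3),
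$$p^a-x'(I-U)=\hat\nu.$$
So step 3 produces a plan, and **its target does not depend on the action**.

Define $Y_t$ to be the target held after step 1 at time $t$ if the run reaches that time. Let $Y_t=\delta_j$ if the run stopped earlier at $j$, and $Y_t=0$ if it terminated earlier. On a run that reaches time $t$, Lemma 4.1 gives
$$\mathbb E[Y_{t+1}\mid\text{past}]=\nu_s\delta_s+(1-\nu_s)\hat\nu=Y_t.$$
If $\nu_s=1$, then $Y_{t+1}=Y_t=\delta_s$. Thus $Y_t$ is a bounded martingale, and its mean is the initial target. Bounded convergence proves the first claim.

Let $Z_t$ be the value of $xw$ after step 1 at time $t$, or $0$ if the run has ended. We have $x'w\le\hat xw-1$. On a run that reaches time $t$, Lemma 4.1 therefore gives
$$\mathbb E[Z_{t+1}\mid\text{past}]\le Z_t-(1-\nu_s).$$
Here $1-\nu_s$ is the conditional probability that an action is taken at time $t$. Sum over $t$, using $Z_t\ge0$ and the fact that $\mathbb EZ_0$ is at most the initial $xw$. This proves the second claim. ∎

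We can now state the main result. For a Markov chain it is Rost's theorem.

**Theorem 4.3.** *Let $\mu$ be a distribution on the states of a transient MDP, and let $\nu\ge0$. The following are equivalent.*

- *(a) There is a universal stopping rule for $(\mu,\nu)$.*
- *(b) For each policy, some stopping rule started from $\mu$ has stopped law $\nu$.*
- *(c) $\nu G\le\mu G$.*

*Proof.* Clearly (a) implies (b).

Assume (b). By the strong Markov property, the expected numbers of visits before stopping under $\pi$ form the vector $(\mu-\nu)N^\pi$, which is therefore nonnegative. Coordinate $j$ for $\pi=\pi_j$ gives (c).

Assume (c). Then $(\mu,(\mu-\nu)G)$ is a plan with target $\nu$, and Lemma 4.2 gives (a). ∎

The proof also shows that, under any policy, the universal rule takes the same expected time as a rule designed for that policy.

**Theorem 4.4.** *In a transient MDP there is an online procedure that marks time $0$ and some later times, with the following property. Under every controller, even one that sees past marks, the marked states form a Markov chain with kernel $U$.*

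*Starting from $s$, the expected number of marks at $j$ is $G(s,j)$. For no pair $(s,j)$ can a procedure guarantee more, even if it is told the policy and the entire trajectory.*

*Proof.* After a mark at $s$, observe the action $a$ and run Algorithm 2 from the plan $(p^a,\bar p^a)$. Mark the time at which it stops, and repeat.

Given the past up to a mark at $s$, the continuation of a controller is again a controller. By (3) and Lemma 4.2, the next marked state has law $U_s$. The expected numbers of marks are thus $(I-U)^{-1}=G$. Under $\pi_j$, the expected number of *visits* to $j$ is only $G(s,j)$. ∎

Every trajectory thus contains a sample of the same chain as a subsequence. Since an action may be a joint action of several players, this also holds in stochastic games.

Call the period from time $0$ until just before the next mark, or until termination, the **window**. Let $J^\pi(a)$ be the expected sum of rewards in the window when $a$ is played first and $\pi$ afterwards.

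**Corollary 4.5.** *For every reward, every policy $\pi$ and every action $a$ at $s$,*
$$\mathrm{adv}(a,\pi)=J^\pi(a)-J^\pi(\pi(s)).$$
*In a discounted MDP the expected length of the window is $w_s$.*

*The window is shortest in the following sense. Suppose each policy has a stopping rule from $s$ that does not stop at time $0$, and that these rules have a common stopped law. Then under each policy, its rule spends at least as much expected time in every state as the window does.*

*Proof.* See Appendix B.2. ∎

### 4.1 MDPs without discounting

We now let every row $p^a$ sum to $1$, and let $\mu$ and $\nu$ be distributions. Say that $\nu$ is **attainable** from $\mu$ if, for each policy, some stopping rule with finite mean has stopped law $\nu$. The next theorem needs no assumption on the recurrent classes.

**Theorem 4.6.** *If $\nu$ is attainable from $\mu$, there is a universal rule for $(\mu,\nu)$ whose mean is bounded uniformly over controllers.*

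*Proof.* See Appendix B.3. ∎

To find the best mean, let $C$ be the set of states that are reachable from every state under every policy. For $j\in C$, let $h_j(s)$ be the maximum over policies of the expected time to hit $j$ from $s$, with $h_j(j)=0$. Every $\nu$ supported on $C$ is attainable: draw $j\sim\nu$ and wait for it.

**Theorem 4.7.** *Suppose $C\ne\emptyset$ and $\nu$ is attainable from $\mu$. Put*
$$T=\max_{j\in C}\,(\mu-\nu)h_j.$$
*There is a universal rule for $(\mu,\nu)$, given by Algorithm 2, whose mean is at most $T$ under every controller. There is also a policy under which every rule with stopped law $\nu$ has mean at least $T$.*

*Proof.* See Appendix B.4. ∎

For an irreducible Markov chain this is the formula of Lovász and Winkler (1995). For an MDP, it says that an unknown, history-dependent controller is no harder to stop than the worst known policy.

**Corollary 4.8.** *Suppose that $\delta_sP_\pi^k\ge\alpha\nu$ for all states $s$ and policies $\pi$, where $k\ge1$ and $\alpha>0$. Then from any $\mu$, one rule stops every controller with law exactly $\nu$, in expected time at most $k/\alpha$.*

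*Proof.* The support of $\nu$ lies in $C$. Under a known policy $\pi$, use the usual splitting: at time $ik$, for $i\ge1$, stop with probability $\alpha\nu(X_{ik})/P_\pi^k(X_{(i-1)k},X_{ik})$. This rule has stopped law $\nu$ and mean $k/\alpha$. The lower bound in Theorem 4.7 gives $T\le k/\alpha$, and the upper bound gives the result. ∎

By comparison, drawing a state and waiting for it takes at least $(n-1)/2$ steps on average when $\nu$ is uniform, because distinct states are hit at distinct times.

**Corollary 4.9.** *If every policy is irreducible, the worst-case hitting times $h_j(s)$ are the mean hitting times of a single continuous-time Markov chain. Moreover, there is a distribution $\kappa$ such that $\sum_j\kappa_jh_j(s)$ does not depend on $s$.*

*Proof.* See Appendix B.4. ∎

The second statement extends Kemeny's constant to MDPs.

## 5 CONCLUSION

Normalizing the transition coordinates of an MDP divides out a Markov chain, and this chain can be observed online in the trajectory of any controller. As a result, a law with which each policy can be stopped separately can be obtained by one rule for all of them. Our rules require known dynamics and visible actions, and Appendix A.2 shows that the second requirement cannot be dropped. We have not determined the optimal stopping time for undiscounted MDPs with $C=\emptyset$, and we have not treated infinite state spaces.

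## A ADDITIONAL REMARKS ON THE UNAVOIDABLE CHAIN

### A.1 Example of an Unavoidable Chain

Take the token from the introduction on the sites $0,\dots,n-1$, terminated when it leaves them. Then $G(s,j)=g_{j-s}$, where $g_k=0$ for $k<0$, $g_0=1$, and
$$g_k=\min_{c\in\{1/3,\,2/3\}}\big[(1-c)g_{k-1}+c\,g_{k-2}\big]\qquad(k\ge1).$$
The differences $g_k-g_{k-1}$ start at $1$ and are multiplied alternately by $-2/3$ and $-1/3$. Hence
$$\sum_kg_kz^k=\frac{1-2z/3}{(1-z)(1-2z^2/9)},\qquad g_k\to\frac37.$$
Inverting this series gives $U(s,s+k)=f_k$, with
$$f_1=\frac13,\qquad f_2=\frac49,\qquad f_k=\frac2{27}\Big(\frac23\Big)^{k-3}\quad(k\ge3).$$
These numbers are nonnegative, as Theorem 3.2 requires. They form a distribution with mean $7/3$, which is the law of the gaps between marks.

### A.2 Necessity of the Assumptions

*Independent choices at different states.* Consider only the two deterministic chains $1\to2\to3\to4$ and $1\to3\to2\to4$, both terminating after state $4$. The minimum of their Green matrices equals $(I-U)^{-1}$ for a matrix with $U(1,4)=-1$. So Theorem 3.2 fails for general families of chains.

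*Visible actions.* In Example A.1, a universal rule started at site $0$ that sees only the states can never stop after time $0$. The obstruction is of the kind found by Santha and Vazirani (1986).

Fix a sequence of states, ending at $s$, through which the rule continues with positive probability. Given this event, the conditional stopped law $\lambda$ cannot depend on the controller's later behaviour, since otherwise the overall law would.

Let $\lambda^1$ and $\lambda^2$ be the conditional laws after a short and a long move. Both actions must give $\lambda$, so
$$\lambda=\tfrac23\lambda^1+\tfrac13\lambda^2=\tfrac13\lambda^1+\tfrac23\lambda^2.$$
Thus $\lambda^1=\lambda^2=\lambda$. Since $\lambda^2$ has no mass at $s+1$, the rule does not stop there and continues with the same $\lambda$. Repeating this up to the last site gives $\lambda=0$.

## B THEOREM PROOFS

### B.1 Proof of Theorem 3.3

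We first show by induction that $P_t\ge0$, $K_t\ge I$ and $E-P_t=(E-P)K_t$. These hold at $t=0$. If they hold at $t$, then for every policy,
$$N^\pi\big(I-(P_t)_\pi\big)=K_t\ge I.$$
This gives $K_t\le N^\pi$, and hence $K_t\le G$. It also shows that the positive vector $y=\mathbf 1^\top N^\pi$ satisfies $y(P_t)_\pi\le y-\mathbf 1^\top$. Since $0\le M_t\le(P_t)_\pi$, the spectral radius of $M_t$ is less than $1$, and $(I-M_t)^{-1}\ge I$. The three claims at $t+1$ follow, the last because
$$E-P_{t+1}=(E-P_t)(I-M_t)^{-1}.$$

Put $D_t=I-(I-U)K_t$. By Theorem 3.2, $P_t=\bar P+ED_t-\bar PD_t$. Therefore
$$M_t-D_t=\lfloor\bar P-\bar PD_t\rfloor,\qquad D_{t+1}=(D_t-M_t)(I-M_t)^{-1}.$$

We claim that $|D_t|\le\rho^t\,w\mathbf 1^\top K_t$ entrywise. This holds for $D_0=U$. By (4), $\bar Pw\le\rho Ew$, so the claim at $t$ gives
$$|\bar PD_t|\le\rho^{t+1}Ew\mathbf 1^\top K_t.$$
As $\lfloor\bar P\rfloor=0$, it follows that $|M_t-D_t|\le\rho^{t+1}w\mathbf 1^\top K_t$. Multiplying by $(I-M_t)^{-1}$ proves the claim at $t+1$.

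Finally, using $Gw=H\mathbf 1$,
$$0\le G-K_t=GD_t\le\rho^tH\,\mathbf 1\mathbf 1^\top G.$$
The row sums on the right are at most $nH^2\rho^t$. ∎

### B.2 Proof of Corollary 4.5

Whatever the first action, the next marked state has law $U_s$. By the strong Markov property,
$$r^a+p^aV^\pi=J^\pi(a)+U_sV^\pi.$$
Subtracting the same identity for $a=\pi(s)$ gives the first claim.

Under $\pi$, the expected visits during the window form the vector $(\delta_s-U_s)N^\pi$. In particular $(I-U)N^\pi\ge0$. In a discounted MDP the expected remaining lifetime is always $H$, so the window has expected length $H-HU_s\mathbf 1=w_s$.

Now let $\lambda$ be the common stopped law of the competing rules. Under $\pi$, their expected visits are $(\delta_s-\lambda)N^\pi\ge\delta_s$. Taking coordinate $j$ with $\pi=\pi_j$ gives $(\delta_s-\lambda)G\ge\delta_s$. Multiply on the right by $(I-U)N^\pi\ge0$ to obtain
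$$(\delta_s-\lambda)N^\pi\ge(\delta_s-U_s)N^\pi.\qquad∎$$

### B.3 Proof of Theorem 4.6

Let $\tau_\pi$ be the rule for policy $\pi$, and let $T_0$ bound the finitely many means. For $\gamma$ close to $1$, put
$$c=\frac{T_0}{\min\{\nu_j:\nu_j>0\}},\qquad\nu^\gamma=\big(1-c(1-\gamma)\big)\nu\ge0.$$

The discounted MDP $\gamma P$ is the original one with independent termination. In it, the stopped law of $\tau_\pi$ has entries
$$\mathbb E[\gamma^{\tau_\pi};X_{\tau_\pi}=j]\ge\max\{0,\ \nu_j-(1-\gamma)T_0\}\ge\nu_j^\gamma.$$
As in the proof of Theorem 4.3, using $\pi_j$ for coordinate $j$ gives $\nu^\gamma G\le\mu G$ in the MDP $\gamma P$. So there is a rule $\tau_\gamma$ such that, under every controller,
$$\mathbb E[\gamma^{\tau_\gamma};\ \tau_\gamma<\infty,\ X_{\tau_\gamma}=j]=\nu_j^\gamma.$$
Summing over $j$ gives $\mathbb E\sum_{t<\tau_\gamma}\gamma^t=c$. Hence $\Pr(\tau_\gamma\ge k)\le c/\sum_{t<k}\gamma^t$.

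A rule is a function from a countable set of histories to $[0,1]$. Along some sequence $\gamma\to1$, the rules $\tau_\gamma$ therefore converge pointwise to a rule $\tau$. For a fixed controller, the probabilities of events decided by time $k$ depend continuously on finitely many values of the rule. Passing to the limit gives
$$\big|\Pr(\tau<k,\ X_\tau=j)-\nu_j\big|\le\frac ck,\qquad\sum_{t<k}\Pr(\tau>t)\le c.$$
Letting $k\to\infty$ shows that $\tau$ has stopped law $\nu$ and mean at most $c$. ∎

### B.4 Proof of Theorem 4.7 and Corollary 4.9

We begin by extending the factorization to the undiscounted case. Since $C\neq\emptyset$, every policy has one recurrent class and a unique stationary distribution $d_\pi$. Put $z_j=\min_\pi d_\pi(j)$. The support of the row vector $z$ is $C$.

**Lemma B.1.** *There are a stochastic matrix $U$, a matrix $\bar P\ge0$ with $\lfloor\bar P\rfloor=0$, and a vector $w\ge\mathbf 1$ such that (3) holds and $(E-\bar P)w=\mathbf 1$. The left kernel of $I-U$ is spanned by $z$, and $zw=1$. For every $j\in C$,*
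$$(I-U)h_j=w-e_j/z_j.\tag{5}$$

*Proof.* Fix $o\in C$. Let $\sigma\ge1$ be the first positive time at $o$, and let $B$ bound its mean over all policies and initial states. Consider the discounted MDP $\gamma P$, with its $G$, $U$, $\bar P$ and $w$.

Under $\pi_j$, count only the visits to $j$ at time $0$ and from time $\sigma$ on. Since $\mathbb E\gamma^\sigma\ge1-B/H$,
$$G(s,j)\ge\mathbf 1_{\{s=j\}}+(1-B/H)\,G(o,j).$$
Multiply by $w_j$ and sum over $j$. By (4), $H\ge w_s+H-B$, so $w_s\le B$.

By (4) again, the entries of $\bar P$ are at most $B$. Hence $(U,\bar P,w)$ converges along some sequence $\gamma\to1$. The limit satisfies (3), $\bar P\ge0$, $\lfloor\bar P\rfloor=0$, $w\ge\mathbf 1$ and $(E-\bar P)w=\mathbf 1$. The limit $U$ is stochastic because $(I-U)\mathbf 1=w/H\to0$.

We now work with the limit. Since $\bar P_\pi w=w-\mathbf 1$, the matrix $I-\bar P_\pi$ is invertible. As $I-P_\pi=(I-\bar P_\pi)(I-U)$, the matrix $I-U$ has rank $n-1$. The vector $z'=d_\pi(I-\bar P_\pi)$ lies in its left kernel and satisfies $z'w=1$, so it does not depend on $\pi$.

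Because $\lfloor\bar P\rfloor=0$, for each $j$ there is a policy $\eta_j$ with $\bar P_{\eta_j}e_j=0$. We have $z'_j\le d_\pi(j)$ for all $\pi$, with equality for $\pi=\eta_j$. Thus $z'=z$.

For $j\in C$, let $h$ be the vector of mean hitting times of $j$ under $\eta_j$. The mean return time to $j$ is $1/z_j$, so
$$(I-P_{\eta_j})h=\mathbf 1-e_j/z_j=(I-\bar P_{\eta_j})(w-e_j/z_j).$$
Cancelling $I-\bar P_{\eta_j}$ gives (5) with $h$ in place of $h_j$. For an action $a$ at $s\ne j$, equation (3) then gives
$$h(s)-p^ah=(\delta_s-\bar p^a)(w-e_j/z_j)=1+\bar p^a_j/z_j\ge1.$$
Therefore $h$ bounds the mean hitting times of $j$ under every policy, and $h=h_j$. ∎

*Proof of Theorem 4.7.* For each policy, let $y_\pi\ge0$ be the expected visits before its rule stops. Counting arrivals and departures gives $y_\pi(I-P_\pi)=\mu-\nu$. After adding nonnegative multiples of $d_\pi$, we may assume that $y_\pi\mathbf 1$ equals the same number $T_0$ for all $\pi$.

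The vector $x=y_\pi(I-\bar P_\pi)$ satisfies
$$x(I-U)=\mu-\nu,\qquad xw=T_0.$$
By Lemma B.1 these equations determine $x$, so $x$ does not depend on $\pi$. Choosing $\pi=\eta_j$ gives $x_j=y_{\eta_j}(j)\ge0$ for every $j$.

Subtract from $x$ the largest multiple of $z$ that leaves it nonnegative. Then $(\mu,x)$ is a plan with target $\nu$, and $x_j=0$ for some $j\in C$. By (5), for every $i\in C$,
$$(\mu-\nu)h_i=xw-x_i/z_i.$$
Hence $xw=T=(\mu-\nu)h_j$. By the second part of Lemma 4.2, Algorithm 2 has mean at most $T$ under every controller. In particular it ends almost surely, so by the first part its stopped law is $\nu$.

For the lower bound, run $\eta_j$ with any rule $\tau$ whose stopped law is $\nu$. The first visit to $j$ comes no later than the first visit at or after $\tau$. Thus $\mu h_j\le\mathbb E\tau+\nu h_j$, which gives $\mathbb E\tau\ge T$. ∎

*Proof of Corollary 4.9.* Here $z>0$ spans the left kernel of $I-U$, so $U$ is irreducible. Let $\Lambda=\mathrm{diag}(w)^{-1}(U-I)$, which is the generator of a continuous-time chain. By (5), $\Lambda h_j=-1$ at every state other than $j$, and $h_j(j)=0$. These equations characterize the mean hitting times of that chain.

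Put $\kappa_j=z_jw_j$. This is a distribution because $zw=1$. By (5),
$$(I-U)\sum_j\kappa_jh_j=w-w=0,$$
so $\sum_j\kappa_jh_j$ is constant. ∎
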